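# Universal Digits and an Unconditional Benford Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every Kalmár elementary function is a block of consecutive decimal digits of an expression built from addition, multiplication and exponentiation alone. As a result, there is a closed form $E$, with no floors or remainders, for which the sentences "$E(3\uparrow^n3)$ has first digit 1" provably form an irreducible pattern with probability $\log_{10}2$. We also show that finding a digit of an expression is TOWER-complete, and that Benford's law for closed forms is undecidable.

## 1 Introduction

Write $a_n=3\uparrow^n3$. Garrabrant et al. [6] ask that a fast algorithm for logical uncertainty give the sentence "$a_n$ has first digit 1" a probability tending to $\log_{10}2$. Their algorithm $A_{L,T}$ finds the right probability on every *irreducible pattern*, a sequence of sentences that fast tests cannot tell from coin flips. That these first digits form such a pattern is an assumption. Later work uses similar assumptions about distant digits of $\pi$ [7, 8]. Behind all of them is one question: can numbers given by an ordinary formula have digits that are *provably* unpredictable?

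There are reasons for doubt, because formulas built from $+$, $\times$ and exponentiation are very regular. In one variable they are eventually monotone [9], their identity problem is decidable [14], and their last digits are eventually periodic. Work on first digits proceeds through uniform distribution modulo 1 [2, 3, 5]. It mostly treats sequences whose logarithms grow slowly enough to be evaluated quickly, or else almost all values of a real parameter.

We show that the digits of such formulas can nevertheless carry out any elementary computation. Our main result (Theorem 5.3) is that a function $f$ is computable in elementary time if and only if
$$f=\left\lfloor Z/10^{P}\right\rfloor \bmod 10^{K},$$
where $Z$, $P$ and $K$ are built from variables and natural numbers by $+$, $\times$ and exponentiation. For example, the $n$th prime and the first $n$ digits of $\pi$ have this form. It follows that every elementary sequence of nonzero digits is the first-digit sequence of some $10^{A/B}$, with $A$ and $B$ built in the same way.

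We then obtain a Benford test that needs no conjecture (Theorem 5.5). For one fixed $E=10^{A/B}$, no primitive recursive strategy can win unboundedly by betting on the first digits of $E(a_n)$ at Benford odds. So $A_{L,T}$ converges to $\log_{10}2$ on the corresponding sentences, and any primitive recursive predictor that fails to do so suffers unbounded excess loss. The formula $E$ is large and made for the purpose. We do not settle the conjecture for $a_n$ itself.

The closest earlier work concerns definability in arithmetic. Mazzanti [12] and Marchenkov [11] write every elementary function as a formula with nested integer divisions or remainders, and we use their result. Our contribution is to remove all of these discontinuous operations, leaving only the final reading of digits. Reading coefficients from the digits of a large power goes back at least to Robinson [15]. Prunescu and Sauras-Altuzarra [13] represent linear recurrence sequences with one quotient and one remainder. Jones and Matijasevič [10] define elementary relations by one quantifier and an exponential inequality, which expresses a condition but does not prescribe digits. Chaitin [4] finds randomness in the solution counts of an exponential Diophantine equation. For circuits without exponentiation, finding a given bit of the output is #P-hard [1].

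## 2 Closed Forms

**Definition 2.1.** An *expression* is a function of natural-number variables built from the variables and natural-number constants by $x+y$, $xy$ and $x^y$, with $0^0=1$. A *closed form* is a function $10^{A/B}$, where $A$ and $B$ are expressions and $B\ge1$.

Inequalities between functions are meant to hold at all arguments. The digit of an integer $Z$ in *position* $P$ is $\lfloor Z/10^P\rfloor\bmod 10$. The first digit of $10^{A/B}$ is the unique $d\in\{1,\dots,9\}$ with
$$d^B\le 10^{A\bmod B}<(d+1)^B. \tag{1}$$
Benford's law gives this digit probability $\log_{10}(1+1/d)$.

A function is *elementary* if it can be computed in time bounded by a tower of exponentials of fixed height. Every expression is elementary, and every elementary function is bounded by an expression. We use the following theorem.

**Theorem 2.2** (Mazzanti [12]; see also [11]). *Every elementary function with values in $\mathbb N$ is obtained by composition from variables, constants, and the operations*
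$$x+y,\qquad \max(x-y,0),\qquad xy,\qquad \lfloor x/y\rfloor,\qquad x^y,$$
*where $\lfloor x/0\rfloor=0$.*

Recall that $3\uparrow^1k=3^k$, $3\uparrow^m1=3$, and $3\uparrow^mk=3\uparrow^{m-1}(3\uparrow^m(k-1))$. The sequence $a_n=3\uparrow^n3$ is increasing and eventually exceeds every primitive recursive function of $n$. Given $x$, one can list all $a_n\le x$ in elementary time, by using the recursion to tabulate $\min(3\uparrow^mk,\,x+1)$ for $m,k\le x+1$.

## 3 Irreducible Patterns

We use the setting of [6]. The sentences of ZFC, which is assumed consistent, are listed as $\phi_1,\phi_2,\dots$, and $U$ is a universal machine. The time bound $T$ may be any primitive recursive function. This includes every time-constructible bound in the range allowed in [6].

Call a sequence $\phi_{s_1},\phi_{s_2},\dots$ *simple* if $n\mapsto s_n$ is increasing and primitive recursive, and $U$ can recognize $S=\{s_n\}$ in time $T$. As in [6], we take the listing and $T$ to be such that substituting $n$ into a fixed formula gives a simple sequence.

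**Definition 3.1** ([6]). Suppose that $S$ is infinite and recognizable in time $T$, and that ZFC decides $\phi_N$ for each $N\in S$. A machine $W$ *selects* $N$ if $U(W,N)$ accepts in time $T(N)$. The set $S$ is an *irreducible pattern with probability $p$* if there is a constant $c$ with the following property. Whenever $W$ has a code of $k\ge1$ bits and selects at least $m\ge3$ members of $S$, the proportion $r$ of provable sentences among the first $m$ of them satisfies
$$|r-p|<ck\sqrt{\frac{\log\log m}{m}}.$$

We will verify this condition through betting. A *law* is a positive probability vector $(p_d)$ on a set of decimal digits that is either rational or Benford's.

**Definition 3.2.** A *bettor* assigns to each digit string $\sigma$ and digit $d$ a real number $b(\sigma,d)\ge0$, with $\sum_dp_d\,b(\sigma,d)\le1$. We require a primitive recursive procedure that approximates these numbers to any given precision. A sequence $d_1d_2\dots$ is *random* for the law if, for every bettor, the capital
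$$\prod_{i\le n}b(d_1\dots d_{i-1},d_i)$$
is bounded in $n$.

A footnote in [6] suggests that notions of this kind imply irreducibility. This one does.

**Proposition 3.3.** *Let $d_1d_2\dots$ be random for a law, and fix a digit $d$ of that law. Suppose that $\phi_{s_n}$ is a simple sequence, provable when $d_n=d$ and disprovable otherwise. Then $\{s_n\}$ is an irreducible pattern with probability $p=p_d$.*

*Proof.* For a nonempty bit string $w$, let $I_w$ be the set of $i$ such that the machine with code $w$ selects $s_i$. The relation $i\in I_w$ is primitive recursive. For a digit string $\sigma$ of length $n$, put
$$G(\sigma)=\sum_{w}\sum_{j\ge1}\sum_{\pm}\frac{4^{-|w|}}{2j(j+1)}\prod_{i\le n,\ i\in I_w}\Bigl(1\pm2^{-j}\bigl(\mathbf 1[\sigma_i=d]-p\bigr)\Bigr).$$
The weights sum to 1. Each factor has mean 1 under the law and lies in $[1/2,3/2]$. Hence $\sum_{d'}p_{d'}G(\sigma d')=G(\sigma)$ and $G(\sigma)\ge2^{-n}$. The terms with $|w|>J$ or $j>J$ contribute at most $2^{n+1}/J$. So $G(\sigma d')/G(\sigma)$ is a bettor, and $G(d_1\dots d_n)\le C$ for some constant $C$.

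Let $w$ have length $k$, and let $\Delta=m|r-p|$ be the discrepancy on the first $m$ elements of $I_w$. Keep one term of $G$, with the appropriate sign. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have for every $j\ge1$
$$2^{-j}\Delta-4^{-j}m\le\ln\bigl(2C\,4^kj(j+1)\bigr).$$
Put $\lambda=\max(1,\ln\ln m)$, and choose $j$ with $2\sqrt{m/\lambda}\le2^j<4\sqrt{m/\lambda}$. The right side is then $O(k+\lambda)$, so
$$\Delta\le2^{-j}m+2^j\,O(k+\lambda)=O\bigl(k\sqrt{m\lambda}\bigr).$$
The implied constants depend only on $C$, and $\lambda=O(\log\log m)$ for $m\ge3$. ∎

Random sequences come from the standard diagonalization against martingales [17]. We need to keep track of its running time.

**Proposition 3.4.** *For every law there is an elementary function $\delta$ such that $\delta(a_1)\,\delta(a_2)\dots$ is random for that law.*

*Proof.* Take a standard list $M_1,M_2,\dots$ of Turing machines in which each occurs infinitely often. Suppose that $d_1,\dots,d_{n-1}$ have been chosen. For each $e\le n$, run $M_e$ on this string for $a_n$ steps. If it outputs nonnegative rationals $r_d$ with $\sum_dp_dr_d\le1$, set $r_{e,n}(d)=r_d$. Otherwise set $r_{e,n}(d)=1$ for all $d$. Let $d_n$ be the least digit that minimizes
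$$H_n=\sum_{e\le n}2^{-e}\prod_{i=e}^n r_{e,i}(d_i).$$
Averaging over the choice of $d_n$ shows that $H_n\le H_{n-1}+2^{-n}$, where $H_0=0$. Thus $H_n\le1$, and the product belonging to $e$ never exceeds $2^e$.

Let $b$ be a bettor. There is a primitive recursive rational bettor $b'$ which, on strings of length $n-1$, satisfies
$$(1-2^{-n})b\le b'\le(1-2^{-n})b+2^{-n}.$$
Some machine computes $b'$ on these strings within $a_n$ steps for all large $n$. Take an index $e$ of this machine beyond the exceptional values of $n$. From step $e$ on, $b'$ multiplies its capital by at most $2^e$. Since $\prod_n(1-2^{-n})>0$, the capital of $b$ is bounded too.

For Benford's law, the test $\sum_dp_dr_d\le1$ says that $\prod_d(1+1/d)^{r_d}\le10$. After clearing denominators this is a comparison of integers. So for any law, $d_n$ is computable in time elementary in $a_n$. Let $\delta(x)=d_n$ for the largest $n$ with $a_n\le x$, and $\delta(x)=d_1$ if there is none. ∎

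## 4 A Lookup Construction

It remains to turn the program $\delta$ into a formula. Theorem 2.2 does so, but its formula repeatedly rounds a number and computes further with the result. We avoid the rounding by holding each intermediate value in the fractional part of a rational number. The integer part is never removed. Instead, the numerator is used to shift a periodic digit expansion, and shifts by whole periods have no effect modulo 1. The simplest instance is the familiar congruence
$$\frac{2^a}{2^m-1}\equiv\frac{2^{a\bmod m}}{2^m-1}\pmod 1.$$

All functions in this section depend on one fixed tuple of variables. A *signed expression* is a difference of two expressions. A *fraction* is a quotient of two signed expressions whose denominator never vanishes. We use three simple facts.

- Fractions are closed under sums, differences, products, and division by a nowhere vanishing fraction.
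- If $t=t_1-t_2$ is a signed expression, then $2^t=2^{t_1}/2^{t_2}$ is a fraction.
- Every fraction is congruent modulo 1 to some $a/b$ with signed expressions $a,b\ge1$. To see this, first multiply the numerator and denominator by the denominator. Then replace the numerator $a$ by $a+b(a^2+1)$.

Write $\|y\|$ for the distance from $y$ to the nearest integer.

**Definition 4.1.** An integer-valued function $f$ is *readable* if $|f|$ is bounded by an expression and, for all expressions $s$ and $e$, there is a fraction $\theta$ with
$$\|\theta-2^{-s}f\|\le2^{-e}.$$

Expressions are readable, and so are sums and differences of readable functions. If $f$ is readable and $t$ is an expression, then $tf$ is readable: use precision $e+t$ and multiply $\theta$ by $t$.

**Lemma 4.2.** *Let $u$ and $v$ be readable, let $N\ge1$ and $\ell$ be expressions, and put $L=2^{\ell+1}$. Let $g$ be either of the functions*
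$$g(j)=2^j\qquad\text{or}\qquad g(j)=\mathbf 1[j<L/2]$$
*on $\{0,\dots,L-1\}$. Then*
$$F=\sum_{i=0}^{N-1}g\bigl((u+iv)\bmod L\bigr)$$
*is readable.*

*Proof.* We have $0\le F\le N2^L$. Choose fractions $\alpha$ and $\beta$ with
$$\|\alpha-u/L\|\le\frac1{4NL},\qquad\|\beta-v/L\|\le\frac1{4NL}.$$
By passing to a common denominator, we find signed expressions $a,b,q\ge1$ with
$$\alpha+\frac1{2L}\equiv\frac a{qL},\qquad\beta\equiv\frac b{qL}\pmod1.$$
For $0\le i<N$, the number $(a+ib)/q$ is then within $1/4$ of $u+iv+\frac12$ modulo $L$. Therefore
$$\lfloor(a+ib)/q\rfloor\equiv u+iv\pmod L. \tag{2}$$

Let expressions $s$ and $e$ be given, and put $X=2^{s+e+N+L+2}$. Define
$$h(r)=g\bigl(\lfloor r/q\rfloor\bmod L\bigr),\qquad \xi=\sum_{r\ge0}h(r)X^{-r}.$$
Thus the base-$X$ expansion of $\xi$ repeats each value of $g$ exactly $q$ times and then starts over. Summing geometric series gives
$$\xi=\frac{1-X^{-q}}{1-X^{-1}}\cdot\frac1{1-X^{-qL}}\cdot\sum_{j<L}g(j)X^{-qj}.$$
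For the two choices of $g$, the last sum equals
$$\frac{1-2^LX^{-qL}}{1-2X^{-q}}\qquad\text{or}\qquad\frac{1-X^{-qL/2}}{1-X^{-q}}.$$
Each power here is 2 raised to a signed expression. No denominator vanishes, since $X\ge4$ and $q\ge1$. So $\xi$ is a fraction.

For any integer $c\ge0$,
$$X^c\xi=\sum_{r<c}h(r)X^{c-r}+h(c)+\sum_{r>c}h(r)X^{c-r}. \tag{3}$$
The first sum is an integer multiple of $X$, and hence of $2^s$. The last sum lies between $0$ and $2^L/(X-1)$. Now consider the fraction
$$\theta=2^{-s}\,\xi\,X^a\,\frac{X^{bN}-1}{X^b-1}=2^{-s}\sum_{i<N}X^{a+ib}\,\xi.$$
By (2), $\sum_{i<N}h(a+ib)=F$. Applying (3) with $c=a+ib$ gives
$$\|\theta-2^{-s}F\|\le\frac{N2^L}{X-1}\le2^{-e}. \qquad ∎$$

The lemma returns its value in the same form as it takes its inputs, and to any desired precision. We can therefore apply it repeatedly.

**Proposition 4.3.** *Every elementary function with values in $\mathbb N$ is readable.*

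*Proof.* First, if $u$ and $v$ are readable and $N\ge1$ is an expression, then
$$\#\{\,0\le i<N: u+iv\ge0\,\} \tag{4}$$
is readable. Indeed, choose an expression $\ell$ with $|u|+N|v|<2^\ell$, and apply Lemma 4.2 with the second choice of $g$.

Now let $x,y\ge0$ be readable functions, both bounded by an expression $H\ge1$. By Theorem 2.2 it is enough to show that each operation listed there, applied to $x$ and $y$, gives a readable function. Sums have already been treated.

*Truncated difference.* The function $\max(x-y,0)$ is (4) with $N=H$, $u=x-y-1$ and $v=-1$.

*Quotient by a positive function.* If $y\ge1$, then $\lfloor x/y\rfloor$ is (4) with $N=H$, $u=x-y$ and $v=-y$.

*Product.* Put $D=(H+1)^3$ and $q=\lfloor D/(y+1)\rfloor$. Then $q$ is readable and $q\ge(H+1)^2$. Write $D=q(y+1)+r$ with $0\le r\le H$. Since $xr<q$, we have
$$xy=\lfloor Dx/q\rfloor-x,$$
and the right side is readable.

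*General quotient.* With $z=\max(1-y,0)$, we have $\lfloor x/y\rfloor=(1-z)\lfloor x/(y+z)\rfloor$. The remainder $x-y\lfloor x/y\rfloor$ is then readable as well.

*Power.* Lemma 4.2 with $N=1$, $u=x$, $v=0$, $\ell=H$ and $g(j)=2^j$ shows that $2^x$ is readable. For other bases we use the known identity
$$x^y=2^{cy}\bmod(2^c-x),\qquad c=xy+x+1.$$
It holds because $2^c\equiv x$ modulo $2^c-x$, and $x^y+x<2^c$. ∎

## 5 Prescribing the Digits

Two lemmas will remove subtraction and division from the fractions of Section 4.

**Lemma 5.1.** *Let $f$ be an elementary function with values in $\mathbb N$, and let $C\ge1$ be an expression. There are signed expressions $a,b\ge1$ with*
$$\lfloor a/b\rfloor+1\equiv f\pmod C.$$

*Proof.* Let $\rho$ be the fractional part of $(f-\frac12)/C$, and put $s=C+2$. The function $\lfloor2^s\rho\rfloor$ is elementary, so it is readable. Taking $e=s$ in Definition 4.1 gives a fraction $\theta$ with
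$$\|\theta-\rho\|<2^{1-s}\le\frac1{2C}.$$
Write $\theta\equiv a_0/b\pmod 1$ with signed expressions $a_0,b\ge1$, and let $a=Ca_0$. Modulo $C$, the number $a/b$ lies strictly between $f-1$ and $f$. ∎

**Lemma 5.2.** *Let $a,b,k$ be positive integers, let $j\ge a+k$, and put $V=4^{5^j}$. The coefficient of $z^a$ in*
$$\bigl((1+Vz)(1+Vz^b)\bigr)^V$$
*is congruent to $\lfloor a/b\rfloor+1$ modulo $5^k$.*

*Proof.* Since $4\equiv-1\pmod5$, repeatedly taking fifth powers gives $V\equiv-1\pmod{5^{j+1}}$. For $1\le r\le a$, the rational number $(V+1)/r$ therefore has 5-adic valuation at least $k$. So for $0\le i\le a$,
$$\binom ViV^i=V^i\prod_{r=1}^i\Bigl(\frac{V+1}r-1\Bigr)\equiv(-1)^i(-1)^i=1\pmod{5^k}.$$
Modulo $5^k$, the coefficient thus counts the pairs $i,i'\ge0$ with $i+bi'=a$. There are $\lfloor a/b\rfloor+1$ such pairs. ∎

**Theorem 5.3.** *Let $f$ be an elementary function with values in $\mathbb N$, and let $K\ge1$ be any expression with $f<10^K$. There are expressions $Z$ and $P$ such that, at all arguments,*
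$$f=\lfloor Z/10^P\rfloor\bmod10^K.$$
*Conversely, every function of this form is elementary.*

*Proof.* The converse holds because expressions are elementary.

For the main direction, put $k=2K$ and $f^*=\lceil5^kf/10^K\rceil$. Since $10^K<5^k$,
$$f\le\frac{10^Kf^*}{5^k}<f+1. \tag{5}$$
In particular, $0\le f^*<5^k$. Apply Lemma 5.1 to $f^*$ with $C=5^k$. Write the resulting signed expressions as $a=a^+-a^-$ and $b=b^+-b^-$. Define the expressions
$$V=4^{5^{a^++k}},\qquad w=k+2V^2,\qquad X=10^w,\qquad Q=a^++b^-V,$$
$$Z=2^kX^{a^-}\Bigl((1+VX)\bigl(X^{b^-}+VX^{b^+}\bigr)\Bigr)^V,\qquad P=wQ+K.$$

Consider the polynomial $\Phi(z)=2^k\bigl((1+Vz)(1+Vz^b)\bigr)^V$. Then
$$Z=X^{a^-+b^-V}\,\Phi(X).$$
The coefficients of $\Phi$ are nonnegative integers, and their sum is $2^k(1+V)^{2V}<X$. They are therefore the base-$X$ digits of $\Phi(X)$. Since $Q=a+a^-+b^-V$, the number $\lfloor Z/X^Q\rfloor$ is congruent modulo $X$ to the coefficient of $z^a$ in $\Phi$.

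By Lemmas 5.1 and 5.2, this coefficient is $2^k\Gamma$ with $\Gamma\equiv f^*\pmod{5^k}$. As $10^k$ divides $X$, we obtain
$$\lfloor Z/X^Q\rfloor\bmod10^{2K}=2^kf^*.$$
Discarding the last $K$ decimal digits and using (5) gives
$$\lfloor Z/10^P\rfloor\bmod10^K=\left\lfloor\frac{2^kf^*}{10^K}\right\rfloor=\left\lfloor\frac{10^Kf^*}{5^k}\right\rfloor=f. \qquad ∎$$

**Corollary 5.4.** *A function $\delta$ with values in $\{1,\dots,9\}$ is the first digit of a closed form if and only if it is elementary.*

*Proof.* First digits of closed forms are elementary by (1). Conversely, each interval $[\log_{10}d,\log_{10}(d+1))$ is longer than $2/100$. It therefore contains $[j_d/100,(j_d+1)/100)$ for some integer $j_d$. Apply Theorem 5.3 to $f=j_\delta$ with $K=2$. The fractional part of $Z/10^{P+2}$ lies in the interval belonging to $\delta$, so $10^{Z/10^{P+2}}$ has first digit $\delta$. ∎

For a predictor $M$ and a sequence $\phi_{s_n}$ of decided sentences, let $\operatorname{Loss}_n(M)=-\sum_{i\le n}\ln q_i$. Here $q_i=M(s_i)$ if $\phi_{s_i}$ is provable, and $q_i=1-M(s_i)$ otherwise.

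**Theorem 5.5.** *There is a closed form $E$ in one variable, independent of $T$, such that the first digits of $E(3\uparrow^n3)$ are random for Benford's law. Let $\phi_{s_n}$ be the sentence "$E(3\uparrow^n3)$ has first digit 1", and let $p=\log_{10}2$. Then:*

1. *The set $\{s_n\}$ is an irreducible pattern with probability $p$.*
2. *We have $\lim_{n\to\infty}A_{L,T}(s_n)=p$.*
3. *Every primitive recursive $M$ with rational values in $(0,1)$ satisfies*
$$\operatorname{Loss}_n(M)\ge\operatorname{Loss}_n(p)+\frac1{25}\sum_{i\le n}\bigl(M(s_i)-p\bigr)^2-O(1).$$

*Proof.* Take $\delta$ from Proposition 3.4, and take $E$ from Corollary 5.4. By (1), each $\phi_{s_n}$ is settled by a finite computation, so ZFC decides it correctly. Proposition 3.3 gives the first claim.

Theorem 5.3 of [6] states that $A_{L,T}$ converges to $p$ along every irreducible pattern with probability $p$. This gives the second claim.

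For the third, let $1+u_i$ be $M(s_i)/p$ if $\phi_{s_i}$ is provable, and $(1-M(s_i))/(1-p)$ otherwise. The payoffs $1+u_i/2$ define a bettor, so $\sum_{i\le n}\ln(1+u_i/2)$ is bounded above. Moreover,
$$\ln(1+u)=2\ln\Bigl(1+\frac u2\Bigr)+\ln\Bigl(1-\frac{u^2}{(2+u)^2}\Bigr)\le2\ln\Bigl(1+\frac u2\Bigr)-\frac{u^2}{(2+u)^2}.$$
We have $|u_i|\ge|M(s_i)-p|$ and $0<2+u_i\le1+1/p<5$. The claim follows because $\operatorname{Loss}_n(M)-\operatorname{Loss}_n(p)=-\sum_{i\le n}\ln(1+u_i)$. ∎

## 6 Final Remarks

Changing the law gives an example that involves only integers. It also shows that a reasoner cannot handle first-digit sentences by always answering $\log_{10}2$.

**Corollary 6.1.** *There are expressions $Z$ and $P$ for which the sentences "the digit of $Z(a_n)$ in position $P(a_n)$ is 7" form an irreducible pattern with probability $1/10$. For every rational $p\in(0,1)$, there is a closed form $E_p$ for which the sentences "$E_p(a_n)$ has first digit 1" form an irreducible pattern with probability $p$.*

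*Proof.* For the first claim, apply Propositions 3.3 and 3.4 to the uniform law on $\{0,\dots,9\}$, and use Theorem 5.3 with $K=1$. For the second, use a rational law on $\{1,\dots,9\}$ with $p_1=p$, and Corollary 5.4. ∎

Next we show that in general there is no shortcut to a digit. The class TOWER consists of the problems solvable in time bounded by a tower of 2s whose height is elementary in the input length. Problems that are complete for it under elementary reductions have no elementary algorithm [16].

**Corollary 6.2.** *Both of the following problems are TOWER-complete, with variable-free formulas as input: deciding whether the digit of an expression $Z$ in position $P$ is 1, and deciding whether a closed form has first digit 1.*

*Proof.* An expression of length $n$ has value at most a tower of height $O(n)$. Direct evaluation and (1) put both problems in TOWER.

For hardness, fix a machine for a language in TOWER. Let $f(w,t)$ be 1 if the machine accepts the input coded by $w$ within $t$ steps, and 2 otherwise. This function is elementary. Represent it by Theorem 5.3 with $K=1$, or by Corollary 5.4. The reduction substitutes a numeral for $w$ and a sufficiently tall tower of 2s for $t$. ∎

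When $A/B$ has at most polynomial growth, Boshernitzan [2] gives a simple criterion for uniform distribution of $A(n)/B(n)$ modulo 1. Uniform distribution in turn implies Benford's law for $10^{A/B}$. Without the restriction on growth, the possible behavior is as complicated as computability allows.

**Corollary 6.3.** *The limiting first-digit distributions of sequences $E(1),E(2),\dots$, with $E$ a closed form, are exactly the limits of computable sequences of rational probability vectors. The set of closed forms whose limiting distribution is Benford's is $\Pi^0_3$-complete, and in particular undecidable.*

*Proof.* Let $q^{(1)},q^{(2)},\dots$ be an elementary sequence of rational probability vectors on $\{1,\dots,9\}$, possibly with a parameter. Keep nine counters, initially 0. At step $n$, add $q^{(n)}$ to the counters, let $d_n$ index a largest one, and subtract 1 from it. After each step the counters sum to 0 and all exceed $-1$, so they stay bounded. The digit frequencies of $d_1,\dots,d_n$ therefore differ from $\frac1n\sum_{i\le n}q^{(i)}$ by $O(1/n)$. By Corollary 5.4, the $d_n$ are the first digits of a closed form.

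A convergent computable sequence of vectors can be made elementary, with the same limit, by repeating each term until the next has been computed. This realizes every distribution in the statement. The converse holds because first-digit frequencies are computable by (1). For the same reason, convergence to Benford's distribution is a $\Pi^0_3$ property.

For hardness, recall that any $\Pi^0_3$ set can be written as
$$\{e:\text{ for every }j\ge1,\ R(e,j,t)\text{ holds for only finitely many }t\},$$
with $R$ elementary. Let $\eta_t=1/j$ for the least $j$ with $1\le j\le t$ and $R(e,j,t)$, and let $\eta_t=0$ if there is none. Then $e$ belongs to the set exactly when $\eta_t\to0$.

Take an elementary sequence $\pi^{(n)}$ of rational probability vectors tending to Benford's distribution, and let $\nu$ be the point mass at 9. For $2^t\le n<2^{t+1}$, put
$$q^{(n)}=(1-\eta_t)\,\pi^{(n)}+\eta_t\,\nu.$$
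Each block contains at least half of the indices up to its end. So the averages of these vectors tend to Benford's distribution exactly when $\eta_t\to0$. The first paragraph gives one closed form in the variables $e$ and $n$, and substituting a numeral for $e$ is the reduction. ∎

Our results on digits in a given position use integer expressions only. Our results on first digits use one division in an exponent. Without that division, first digits depend on distant digits of constants such as $\log_{10}3$, which our method does not control. The same difficulty arises for $3\uparrow^n3$.

**Question 6.4.** Is there an expression $Z$ such that the first digits of the integers $Z(a_n)$ are random for Benford's law? Does $Z(x)=x$ work?

**Question 6.5.** Is every elementary function equal to $A\bmod B$ for some signed expressions $A$ and $B$?

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing* 38, 2009.

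[2] M. Boshernitzan. Uniform distribution and Hardy fields. *Journal d'Analyse Mathématique* 62, 1994.

[3] Z. Cai, A. J. Hildebrand and J. Li. A local Benford law for a class of arithmetic sequences. arXiv:1808.01496, 2018.

[4] G. J. Chaitin. *Algorithmic Information Theory*. Cambridge University Press, 1987.

[5] P. Diaconis. The distribution of leading digits and uniform distribution mod 1. *Annals of Probability* 5, 1977.

[6] S. Garrabrant, S. Bhaskar, A. Demski, J. Garrabrant, G. Koleszarik and E. Lloyd. Asymptotic logical uncertainty and the Benford test. arXiv:1510.03370, 2015.

[7] S. Garrabrant, B. Fallenstein, A. Demski and N. Soares. Inductive coherence. arXiv:1604.05288, 2016.

[8] S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor. Logical induction. arXiv:1609.03543, 2016.

[9] G. H. Hardy. *Orders of Infinity*. Cambridge University Press, 1910.

[10] J. P. Jones and Ju. V. Matijasevič. Exponential Diophantine representation of recursively enumerable sets. In *Proceedings of the Herbrand Symposium*, North-Holland, 1982.

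[11] S. S. Marchenkov. Superpositions of elementary arithmetic functions. *Journal of Applied and Industrial Mathematics* 1, 2007.

[12] S. Mazzanti. Plain bases for classes of primitive recursive functions. *Mathematical Logic Quarterly* 48, 2002.

[13] M. Prunescu and L. Sauras-Altuzarra. On the representation of C-recursive integer sequences by arithmetic terms. arXiv preprint, 2024.

[14] D. Richardson. Solution of the identity problem for integral exponential functions. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 15, 1969.

[15] J. Robinson. Existential definability in arithmetic. *Transactions of the American Mathematical Society* 72, 1952.

[16] S. Schmitz. Complexity hierarchies beyond elementary. *ACM Transactions on Computation Theory* 8, 2016.

[17] C. P. Schnorr. *Zufälligkeit und Wahrscheinlichkeit*. Lecture Notes in Mathematics 218, Springer, 1971.
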